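# The price of a stride: How many weights does a non-striding CNN need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that a strided CNN can be rewritten as a non-striding CNN acting on a reshaped image. Their construction copies each filter once for every phase of the later strides. This paper shows that the true cost of the rewriting is that of rectangular matrix multiplication. For a network with $C$ channels throughout and total stride $C^{\beta/2}$, their construction uses $C^{2+\beta+o(1)}$ weights. We prove that the smallest non-striding equivalent of a randomly initialized network has $C^{\omega(1,1,\beta)+o(1)}$ weights with high probability, where $\omega(1,1,\beta)$ is the rectangular matrix multiplication exponent. The lower bound holds against networks of any depth, for a single output channel, and for ReLU or any non-affine analytic activation. In particular, total stride $\sqrt C$ can be removed at no polynomial cost if and only if $\omega=2$. For a two-layer ReLU network we also find the exact depth at which copying stops being optimal.

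## 1. Introduction

Striding is a standard component of convolutional neural networks (CNNs). Kong and Lucey [1] proved that it is dispensable for evaluation: once each $S\times S$ cell of the image is folded into channels, where $S$ is the product of the strides, unity stride suffices. A filter that was applied at $N$ positions of a cell then appears $N$ times. They concluded that striding is a form of parameter sharing among channels.

This raises a quantitative question: how many parameters does the sharing really save? Their construction suggests a factor of $N$. Another non-striding network could, however, be deeper, mix the positions, and never compute the original feature maps.

A toy case shows what can happen. Apply a $1\times1$ convolution with a $2\times2$ channel matrix, followed by a layer of stride two. Copying the matrix to four positions takes 16 products, while two uses of Strassen's identity [2] take 14. The extra additions outweigh this gain at small sizes, but not at large ones. Our main result is the converse: in the exponent, no network saves more than fast matrix multiplication does.

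**Contributions:**

- We prove that non-striding equivalents of a nonlinear CNN need at least as many weights as a border rank of matrix multiplication, up to a factor of three. For ReLU the factor is one, and the bound also holds for limits of networks.
- We give a construction that matches this bound in the exponent. It matches in the worst case for architectures of bounded expansion, and with high probability for random networks of constant width.
- For a two-layer ReLU network, we prove that copying is optimal up to a constant even with one extra layer, and is polynomially suboptimal with two.

## 2. Related Work

The reshaping in [1] is the polyphase decomposition of signal processing. That paper counts the weights of its construction and gives no lower bound. Cohen and Shashua [3] and Sharir and Shashua [4] use matricization ranks to separate specific convolutional architectures. Our competing network has an unrestricted graph.

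Fast bilinear algorithms were applied to CNNs by Cong and Xiao [5] and by Lavin and Gray [6]. Tschannen et al. [7] write such algorithms as network layers, and Parekh et al. [8] implement them in constant-depth threshold circuits. Our upper bound adapts these ideas, together with Yates's factorization of Kronecker powers [9]. The main new results here are the lower bounds.

The closest precedent for those is the work of Bürgisser, Karpinski and Lickteig [10], who proved that computing a kernel is as hard as matrix multiplication. We borrow the idea of differentiating a computation to expose a bilinear algorithm from that line of work (see also [11, 12]). There the matrix is an input, and the algorithm pays for processing it. Here the filters are fixed, the new weights may depend on them arbitrarily, and only a nonlinear scalar is output. Reading weights from the bends of a ReLU network is familiar from reverse engineering [13].

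More recently, OpenAI [14] proved $\omega\le 9/4$. Uznański [15, Corollary 1.2] (see also [16, 17]) extended this to

$$\omega(1,1,\beta)=2\quad(0\le\beta\le\tfrac12),\qquad \omega(1,1,\beta)\le1+\beta+\frac1{4\beta}\quad(\beta\ge\tfrac12).\tag{1}$$

We use (1) only to put numbers to our results.

## 3. Prerequisite: Networks and Tensor Rank

**Definition 1 (Strided CNN).** An architecture has $L\ge2$ layers, channel counts $C_0,\dots,C_L$ with $C_L=1$, strides $s_\ell$, and kernel sizes $k_\ell\ge s_\ell$. For an image $X^{(0)}:\mathbb Z^2\to\mathbb R^{C_0}$, set

$$X^{(\ell)}(i)=\eta\Big(b_\ell+\sum_{a\in\{0,\dots,k_\ell-1\}^2}H_\ell(a)\,X^{(\ell-1)}(s_\ell i+a)\Big),$$

omitting $\eta$ in layer $L$. The activation $\eta$ is either ReLU or a non-affine real analytic function on $\mathbb R$, such as tanh or GELU. Write $F$ for the map $X^{(0)}\mapsto X^{(L)}$, and put

$$S=s_1\cdots s_L,\qquad N_\ell=(s_{\ell+1}\cdots s_L)^2,\qquad K_\ell=k_\ell^2C_{\ell-1}.$$

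Thus layer $\ell$ applies a $C_\ell\times K_\ell$ matrix at $N_\ell$ sites per output pixel.

**Definition 2 (Non-striding network).** The inputs are the $C_0S^2$ channels $i\mapsto X^{(0)}_c(Si+a)$, for $a\in\{0,\dots,S-1\}^2$. Each further channel applies an activation to a bias plus a finite weighted sum of shifted earlier channels. The output channel has no activation. The *size* is the number of nonzero weights, and $\operatorname{cost}(F)$ is the least size of a network computing $F$.

If $\eta$ is ReLU, the allowed activations are ReLU and the identity. If $\eta$ is analytic, each channel may use any continuous function that is $C^2$ outside a finite set.

Skip connections and dilations are allowed, and biases are free. The construction in [1] has size $\sum_\ell N_\ell C_\ell K_\ell$ for dense filters.

**Property 1.** *On $S$-periodic images, $F$ is a scalar function of $C_0S^2$ variables. On these images, a non-striding network of size $W$ becomes an ordinary feedforward network with at most $W$ edges and no greater depth.*

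Indeed, every reshaped channel is constant, so shifts have no effect. Fixing or translating input variables changes only the biases. We absorb nodes without incoming edges into biases, so a nonconstant network has at most $W$ non-input nodes. Only finitely many graphs then occur for each $W$.

**Definition 3 (Ranks).** The tensor $\langle m,n,N\rangle$ has slices $I_N\otimes E_{jk}$, where the $E_{jk}$ are the $m\times n$ matrix units. The rank of a tensor is the least number of complex rank-one matrices whose span contains its slices. Its border rank is the least $r$ such that it is a limit of tensors of rank at most $r$. For $\langle m,n,N\rangle$, denote these by $R(m,n,N)$ and $\underline R(m,n,N)$. Define $\widetilde R$ and $\omega(a,b,c)$ by

$$\widetilde R(m,n,N)=\lim_{j\to\infty}R(m^j,n^j,N^j)^{1/j},\qquad R(\lceil t^a\rceil,\lceil t^b\rceil,\lceil t^c\rceil)=t^{\omega(a,b,c)+o(1)}.$$

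The square exponent is $\omega=\omega(1,1,1)$.

**Property 2** (standard; see [12, 18, 19]). *We have*

$$\max(mn,mN,nN)\le\widetilde R(m,n,N)\le\underline R(m,n,N)\le mnN$$

*and $\widetilde R(V^a,V^b,V^c)=V^{\omega(a,b,c)}$. The function $\omega(a,b,c)$ is symmetric, and is nondecreasing and 1-Lipschitz in each argument. It is unchanged if ranks are taken over $\mathbb R$.*

## 4. Eliminating Stride with Fewer Weights

Put $M_\ell=\widetilde R(C_\ell,K_\ell,N_\ell)$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $c_\epsilon$ such that every strided CNN has a non-striding equivalent with $O(L/\epsilon)$ layers and size at most $c_\epsilon\sum_\ell M_\ell^{1+\epsilon}$.*

*Proof.* As in [1], store the $N_\ell$ sites of a cell of layer $\ell$ as channels. Their input patches form a $K_\ell\times N_\ell$ matrix. Each entry of this matrix is a fixed shift of a channel of the reshaped layer $\ell-1$. Layer $\ell$ multiplies it by the filter matrix.

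Factor this multiplication by Lemma 1 below. The first factor becomes a unity-stride convolution, and the others become $1\times1$ convolutions. Apply the bias and $\eta$ after the last factor. ∎

For ReLU, the identity $t=\eta(t)-\eta(-t)$ replaces the linear channels by ReLU channels, at a factor of four in size.

**Lemma 1.** *For every real $m\times n$ matrix $A$, the matrix $I_N\otimes A$ is a product of $O(1/\epsilon)$ real matrices with at most $c_\epsilon\widetilde R(m,n,N)^{1+\epsilon}$ nonzero entries in total.*

*Proof.* Let $M=\widetilde R(m,n,N)$ and $V=mnN$. We may assume $V>1$. Write $(m,n,N)=(V^a,V^b,V^c)$, so that $a+b+c=1$ and $M\ge V^{2/3}$.

Fix a positive integer $h$ and round $a,b,c$ up to multiples $a',b',c'$ of $1/h$. For each of the finitely many rounded triples, fix an $h$-th power $t\ge2$ such that $\langle t^{a'},t^{b'},t^{c'}\rangle$ has real rank $r\le t^{\omega(a',b',c')+1/h}$. Then $r$ is bounded in terms of $h$, and $r\le t^{\omega(a,b,c)+4/h}$.

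The rank decomposition gives matrices $P,Q$, with all dimensions at most $r$, such that every slice has the form $Q\Delta P$ with $\Delta$ diagonal. Let $j=\lceil\log_tV\rceil$. Taking Kronecker powers and linear combinations shows that $I_N\otimes A$ is, up to permutations, a submatrix of $Q^{\otimes j}\Delta P^{\otimes j}$ for some diagonal $\Delta$.

Split $P^{\otimes j}$ into $h$ factors $I\otimes P^{\otimes j'}\otimes I$ with $j'\le j/h+1$. Do the same for $Q^{\otimes j}$, and absorb $\Delta$ into a neighboring factor. Each factor has at most $r^j$ rows and at most $r^{j'}$ nonzeros per row. Since

$$r^j\le rMV^{4/h}\le rM^{1+6/h},$$

the total is at most $2hr^3M^{(1+6/h)(1+1/h)}$. Take $h=\lceil13/\epsilon\rceil$. ∎

## 5. A Lower Bound for One Convolution

A competing network need not compute the pre-activations of the original. We show that its graph must nevertheless be able to express their coefficients.

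Fix $m,n,N$, and put $p=mN$ and $q=nN$. Consider an acyclic graph with inputs $(u,v)\in\mathbb R^p\times\mathbb R^q$, edge weights $w$, and a list of non-input nodes. Let $G(w)=[G_u(w)\ \ G_v(w)]$ be the matrix of the linear map from the inputs to the listed nodes when every node is linear.

Each entry of $G$ is a sum, over paths, of products of weights. Splitting paths at an edge $e$ shows that $\partial G/\partial w_e$ has rank at most one.

**Definition 4.** For a list of $p$ nodes with $\det G_u\not\equiv0$, the *kernel map* is

$$w\mapsto-G_u(w)^{-1}G_v(w).$$

For the list of all non-input nodes, the *Hessian map* is

$$(w,\lambda,w')\mapsto G_u(w)^{\mathsf T}\operatorname{diag}(\lambda)\,G_v(w').$$

Let $\mathcal K_W\subseteq\mathbb C^{p\times q}$ be the union of the Zariski closures of the images of all kernel maps of graphs with at most $W$ edges. Define $\mathcal H_W$ likewise for Hessian maps.

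Both unions are finite, so both sets are algebraic. The set $\mathcal H_W$ is also closed under scaling.

**Theorem 2.** *If $I_N\otimes B\in\mathcal K_W$ for every real $m\times n$ matrix $B$, then $W\ge\underline R(m,n,N)$. If the same holds for $\mathcal H_W$, then $3W\ge\underline R(m,n,N)$.*

*Proof.* Every partial derivative of a Hessian map has rank at most one. The same holds for a kernel map $\mu$, because differentiating $G\binom{\mu}{I}=0$ gives

$$\partial_e\mu=-G_u^{-1}(\partial_eG)\binom{\mu}{I}.$$

These maps have at most $r$ variables, with $r=W$ for kernel maps and $r=3W$ for Hessian maps.

The linear space $\Lambda=I_N\otimes\mathbb C^{m\times n}$ is irreducible, and its real points are Zariski dense. It therefore lies in the closure $Y$ of the image of a single map $\mu$. The variety $Y$ is irreducible. By generic smoothness, for $y$ in a dense Zariski-open set of smooth points of $Y$, the tangent space $T_yY$ is the image of a differential of $\mu$. Such a tangent space is spanned by at most $r$ rank-one matrices.

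The space $\Lambda$ might lie in the singular locus of $Y$. To cover this case we use Whitney's theorem that his condition (a) holds generically [20], in the following form:

> If a linear space $\Lambda$ lies in an irreducible complex variety $Y$, then there is $x\in\Lambda$ such that every limit of tangent spaces $T_yY$, along smooth points $y\to x$, contains $\Lambda$.

The open set above is also dense in the Euclidean topology. Choose $y_t\to x$ in it so that the tangent spaces converge. Project each slice $I_N\otimes E_{jk}$ orthogonally onto $T_{y_t}Y$. The projected slices form tensors of rank at most $r$ that converge to $\langle m,n,N\rangle$. ∎

Two lemmas connect this theorem to nonlinear networks.

**Lemma 2 (Corners).** *On an open ball $U$ around $0\in\mathbb R^{p+q}$, let*

$$f(\xi)=f_0(\xi)+\sum_{\nu=1}^p\gamma_\nu\operatorname{ReLU}\big((T\xi)_\nu\big),\tag{2}$$

*where $f_0$ is affine, all $\gamma_\nu\ne0$, and $T=[T_u\ \ T_v]$ has $T_u$ invertible. Suppose $f$ is a pointwise limit on $U$ of networks with ReLU and identity nodes and at most $W$ edges.*

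*Then one of their graphs has a list of $p$ hidden nodes for which*

$$D_tG(w_t)\longrightarrow ET\tag{3}$$

*for some weights $w_t$, invertible diagonal matrices $D_t$, and invertible matrix $E$. In particular, $-T_u^{-1}T_v\in\mathcal K_W$.*

*Proof.* Pass to a subsequence of networks $g_t$ with a common graph. A pattern $\sigma$ assigns a sign $\sigma_y$ to each ReLU node $y$. Replace positive nodes by the identity and negative nodes by zero, and let $z_y^{\sigma,t}$ be the resulting affine pre-activation of $y$. The polyhedra

$$\Pi_\sigma^t=\{\xi:\sigma_yz_y^{\sigma,t}(\xi)\ge0\text{ for all }y\}$$

cover the space, and $g_t$ is affine on each.

Pass to a further subsequence so that each $z_y^{\sigma,t}$ either vanishes identically for all $t$, or converges after its coefficient vector is scaled to unit norm. Discard the former. The limits of the latter are nonzero affine functions, and they define polyhedra $\Pi_\sigma$.

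Every point lies in $\Pi^t_\sigma$ for some fixed $\sigma$ and infinitely many $t$, so the $\Pi_\sigma$ cover the space. The full-dimensional ones already cover it, since their union is closed and dense.

At an interior point of $\Pi_\sigma$ all limiting inequalities are strict, so the point lies in $\Pi_\sigma^t$ for all large $t$. Hence $f$ is affine on the convex open set $\operatorname{int}\Pi_\sigma\cap U$. This set avoids every hyperplane $(T\xi)_\nu=0$. Otherwise it would contain a point on exactly one of them, where $f$ is not differentiable. So, for full-dimensional $\Pi_\sigma$, the image $T(\Pi_\sigma\cap U)$ lies in one closed orthant.

Let $Z=\ker T$. Because the cover is finite, some full-dimensional $\Pi_\sigma$ contains a neighborhood in $Z$ of a point $\zeta\in Z\cap U$. Let $\Gamma$ be the tangent cone of $\Pi_\sigma$ at $\zeta$. It contains $Z$, and $T\Gamma$ lies in an orthant. Therefore $\Gamma\cap(-\Gamma)=Z$.

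On the other hand, $\Gamma\cap(-\Gamma)$ is the common kernel of the linear parts of the constraints that are tight at $\zeta$. Some $p$ of these linear parts thus form a matrix $ET$ with $E$ invertible.

Before scaling and taking limits, those linear parts are the rows of $G(w_t)$, where $w_t$ is obtained from the weights of $g_t$ by zeroing the edges that leave negative nodes. This proves (3). Finally, left multiplication of $G$ by an invertible matrix does not change $-G_u^{-1}G_v$, and $\mathcal K_W$ is closed. ∎

**Lemma 3 (Hessians).** *Let $f(u,v)$ be a $C^2$ function computed by a network with at most $W$ edges, whose activations are continuous and $C^2$ outside finite sets. Then its mixed Hessian block satisfies $\partial_u\partial_vf(0)\in\mathcal H_W$.*

*Proof.* Start with any open ball of inputs, and visit the nodes in topological order. If the pre-activation $z_y$ takes a non-exceptional value in the ball, pass to a smaller ball on which it takes only such values. Otherwise $z_y$ is continuous with finitely many values, hence constant, and we replace the activation by a constant.

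On the final ball, every node computes $h_y=\phi_y(z_y)$ with $\phi_y$ of class $C^2$, and

$$\nabla^2h_y=\phi_y''\,\nabla z_y\nabla z_y^{\mathsf T}+\phi_y'\,\nabla^2z_y.$$

By induction, at each point of this ball $\nabla^2f=\sum_y\lambda_y\nabla z_y\nabla z_y^{\mathsf T}$ for some scalars $\lambda_y$. The gradients $\nabla z_y$ are the rows of $G(w)$, where each original weight is multiplied by the derivative of the activation at its tail. So $\partial_u\partial_vf\in\mathcal H_W$ on a dense set of inputs, and at $0$ by continuity. ∎

## 6. A Lower Bound for CNNs

In a deep CNN the patches overlap, and earlier layers limit what a later layer can see. To record how many independent inputs reach a site, define

$$d_0=C_0,\qquad e_\ell=s_\ell^2d_{\ell-1},\qquad d_\ell=\min(C_\ell,e_\ell).$$

Call a CNN *random* if its weights and biases are independent and have densities symmetric about zero.

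**Theorem 3.** *Fix a layer $\ell<L$ and an integer $m$ with $1\le m\le C_\ell$ and $n=e_\ell-m\ge1$. Put $\rho=\underline R(m,n,N_\ell)$.*

*(a) For analytic $\eta$, almost all filters and biases give $\operatorname{cost}(F)\ge\rho/3$.*

*(b) For ReLU and almost all filters, some biases give $\operatorname{cost}(F)\ge\rho$.*

*(c) For ReLU and $\ell=1$, a random CNN has $\operatorname{cost}(F)\ge\rho$ with probability at least $1-\sum_{j=2}^{L-1}2^{-C_j}$.*

*In (b) and (c), $F$ is not even a pointwise limit of non-striding networks of size less than $\rho$.*

*Proof.* Use Property 1 to work with $S$-periodic images, and let $N=N_\ell$.

**Test filters.** The *block* of a site $i$ of layer $j$ consists of the sites $s_ji+a$ of layer $j-1$ with $a\in\{0,\dots,s_j-1\}^2$. The blocks tile a period, and each lies inside its patch because $k_j\ge s_j$. The first $d_{j-1}$ channels of a block contain $e_j$ entries.

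For $j<\ell$, let the first $d_j$ channels of layer $j$ copy $d_j$ distinct such entries. Set all other weights of these layers to zero. Under these filters, the $e_\ell N$ block entries read by layer $\ell$ trace back to distinct input variables.

Split the variables belonging to site $i$ into $u_i\in\mathbb R^m$ and $v_i\in\mathbb R^n$, in the same way at every site. For a real $m\times n$ matrix $B$, give the first $m$ channels of layer $\ell$ the filter $[I\ \ {-B}]$ on the corresponding entries, and zero elsewhere. We call these the test filters for $B$.

From now on, for any filters, $(u,v)$ denotes a perturbation of these same input variables around a base image. All other input variables stay fixed.

**Analytic activations.** Take the zero image as base, and let $W$ be the largest integer below $\rho/3$. By Lemma 3, all parameters $\theta$ with $\operatorname{cost}(F_\theta)\le W$ satisfy

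$$\partial_u\partial_vF_\theta(0)\in\mathcal H_W.\tag{4}$$

This is a system of analytic equations in $\theta$. It therefore holds either on a null set or for every $\theta$. Suppose the latter.

Since $\eta$ is analytic and non-affine, there is $t_0$ with $\eta'(t_0)\eta''(t_0)\ne0$. Choose the parameters as follows:

- Use the test filters for $B$ up to layer $\ell$.
- Let the first channel of layer $\ell+1$ sum the first $m$ channels over its block, with weight $\tau$.
- In each later layer, let the first channel sum the preceding first channel over its block.
- Set the remaining weights to zero, and choose biases so that every hidden pre-activation equals $t_0$ at the base image.

Put $\psi(x)=\eta(t_0+x)-\eta(t_0)$, and let $\phi$ be its $(\ell-1)$-fold iterate, applied entrywise. Then

$$F(u,v)-F(0)=\tau\,\eta'(t_0)^{L-1-\ell}\sum_{i=1}^N\sum_{c=1}^m\psi\big((\phi(u_i)-B\phi(v_i))_c\big)+O(\tau^2).$$

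The left side is jointly analytic in $(\tau,u,v)$, so we may differentiate the expansion. As $\tau\to0$,

$$\tau^{-1}\partial_u\partial_vF(0)\longrightarrow-\eta'(t_0)^{L-1-\ell}\,\eta''(t_0)\,\phi'(0)^2\;(I_N\otimes B).$$

The scalar factor is nonzero and $\mathcal H_W$ is a closed cone. Thus (4) gives $I_N\otimes B\in\mathcal H_W$ for every real $B$, contradicting Theorem 2. This proves (a).

**ReLU at a corner.** Call an image a *corner* if all its hidden pre-activation maps are spatially constant and:

- all pre-activations before layer $\ell$ are positive;
- exactly the first $m$ channels of layer $\ell$ have zero pre-activation;
- each later hidden layer has no zero pre-activation and at least one positive one.

Around a corner, $F$ has the form (2). The matrix $T$ is a polynomial function of the filters, independent of the biases and of the corner. At the test filters, $T_u=I$ and $-T_u^{-1}T_v=I_N\otimes B$.

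By Theorem 2, some real $B$ has $I_N\otimes B\notin\mathcal K_{\rho-1}$. Choose a polynomial that vanishes on $\mathcal K_{\rho-1}$ but not at this matrix. Composed with $-T_u^{-1}T_v$, it is a nonzero rational function of the filters. So, outside a null set of filters, $T_u$ is invertible and

$$-T_u^{-1}T_v\notin\mathcal K_{\rho-1}.$$

Each coefficient $\gamma_\nu$ is a sum of products of weights, over the paths from neuron $\nu$ to the output through positive channels. Such a path exists, since the blocks tile and every later hidden layer has a positive channel. Hence $\gamma_\nu$ is a nonzero polynomial in the filters. There are finitely many sign patterns, so after enlarging the null set all $\gamma_\nu$ are nonzero at every corner.

For filters outside this null set, Lemma 2 now shows that a CNN with a corner is not a pointwise limit of networks of size less than $\rho$.

**Existence of a corner.** For (b), choose the biases layer by layer so that, at the zero image, the $m$ designated pre-activations are $0$ and all other hidden ones are $1$.

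For (c), consider $s_1$-periodic images, for which all hidden maps are constant. The first $m$ pre-activations of layer 1 are affine functions of $e_1$ pixel values. Their linear part has rank $m$ at the test filters, and therefore almost surely. Choose the least-norm image at which they all vanish.

This image depends only on the parameters of those $m$ channels, so the other first-layer pre-activations are almost surely nonzero. Conditional on the earlier layers, the $C_j$ pre-activations of a layer $j\ge2$ are independent, symmetric and atomless. They are all negative with probability $2^{-C_j}$. A union bound proves (c). ∎

Define the *expansion* of an architecture as

$$\kappa=\max_{\ell\le L}\frac{\max(C_\ell,K_\ell)}{e_\ell}.$$

If no layer enlarges the feature map, that is, if $C_\ell\le s_\ell^2C_{\ell-1}$ throughout, then $\kappa=\max_\ell(k_\ell/s_\ell)^2$.

**Corollary 1.** *Suppose $e_\ell\ge2$ for all $\ell<L$, and put $M=\max_\ell M_\ell$. Then*

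$$\frac{M}{18\kappa^2}\;\le\;\max_\theta\operatorname{cost}(F_\theta)\;\le\;c_\epsilon L\,M^{1+\epsilon}.$$

*Proof.* The upper bound is Theorem 1. For $\ell<L$, take $m=\min(C_\ell,\lfloor e_\ell/2\rfloor)$. Then $C_\ell\le3\kappa m$ and $K_\ell\le2\kappa n$, so $M_\ell\le6\kappa^2\rho$ by Property 2. With the $m$ and $\rho$ of layer $L-1$, we also have

$$M_L=K_L\le\kappa N_{L-1}d_{L-1}\le3\kappa mN_{L-1}\le3\kappa\rho.$$

Now apply Theorem 3(a) or (b). ∎

**Corollary 2.** *Fix $\beta\ge0$. Let $C_0=\dots=C_{L-1}=C\to\infty$, with bounded kernel sizes, $L=C^{o(1)}$ and $S^2=C^{\beta+o(1)}$. With probability at least $1-L2^{-C}$, a random CNN satisfies*

$$\operatorname{cost}(F)=C^{\omega(1,1,\beta)+o(1)}.$$

*Proof.* Use Theorem 3(a) or (c) with $\ell=1$ and $m=\lfloor C/2\rfloor$. Then $n\ge C/2$ and $N_1=C^{\beta+o(1)}$, so Property 2 gives the lower bound. Theorem 1 gives the upper bound, since $\epsilon$ is arbitrary. ∎

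## 7. Discussion and Implication

Combining Corollary 2 with (1) gives the following exponents of $C$ in the number of weights.

| $S^2=C^\beta$ | Strided | Kong–Lucey | Best non-striding |
|---|---|---|---|
| $\beta\le1/2$ | $2$ | $2+\beta$ | exactly $2$ |
| $\beta=1$ | $2$ | $3$ | exactly $\omega$, at most $9/4$ |
| $\beta>1$ | $2$ | $2+\beta$ | between $1+\beta$ and $1+\beta+\frac1{4\beta}$ |

The parameter sharing identified in [1] is therefore worth a factor of $C^{\omega(1,1,\beta)-2+o(1)}$. Up to total stride $C^{1/4}$, striding gives no polynomial saving in weights. At total stride $\sqrt C$, it gives one if and only if $\omega>2$. Any method of removing strides that beats the upper bounds in the table would also give a faster matrix multiplication algorithm.

The results have four limitations:

- Corollary 2 is unconditional, but it leaves the numerical value of $\omega(1,1,\beta)$ undetermined for $\beta>1/2$.
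- Corollary 1 loses a factor $\kappa^2$, which is large when a thin input feeds directly into a very wide layer.
- The lower bounds concern exact equivalence and, for ReLU, arbitrarily accurate approximation. They say nothing about a prescribed error.
- The constants $c_\epsilon$ may be impractically large.

## 8. A Toy Example

The construction in [1] preserves depth, while ours adds layers. The smallest example shows exactly how many extra layers are needed for a polynomial gain.

Take a $1\times1$ ReLU convolution with $C\ge2$ input and output channels, followed by a linear $S\times S$ convolution of stride $S$. Put $N=S^2$. Copying gives one hidden layer and $NC^2+NC$ weights. Linear layers count as hidden layers below.

**Theorem 4.** *(a) For almost all parameters, every non-striding equivalent with at most two hidden layers has size at least $N\lfloor C^2/4\rfloor$, even with skip connections.*

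*(b) If $N=C$, then three hidden layers and size $O(C^{2.892})$ suffice for all parameters.*

*Proof.* (a) Put $m=\lfloor C/2\rfloor$ and $n=C-m$. Let $A=[A_u\ \ A_v]$ be the first $m$ rows of the first filter. By the proof of Theorem 3(c), for almost all parameters a corner exists and Lemma 2 applies. With columns grouped by site, $T=I_N\otimes A$.

Take the invertible matrix $E$ in (3), and expand its determinant by Laplace's rule along its $N$ blocks of $m$ columns. Some term is nonzero. The listed nodes can thus be partitioned into sets $J_1,\dots,J_N$ of size $m$ such that rows $J_i$ and column block $i$ of $E$ form an invertible matrix.

Let $G^i$ be the submatrix of $G$ with rows $J_i$ and with the inputs of site $i$ as columns. Equation (3) gives

$$-G^i_u(w_t)^{-1}G^i_v(w_t)\longrightarrow-A_u^{-1}A_v.$$

The left side depends only on the set $\mathcal E_i$ of edges that lie on paths from site $i$ to $J_i$. If $|\mathcal E_i|<mn$, then $-A_u^{-1}A_v$ lies in one of finitely many fixed varieties of dimension less than $mn$. This happens only for a null set of $A$. So we may assume $|\mathcal E_i|\ge mn$ for all $i$.

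With two hidden layers, each of these paths has at most two edges. An edge that leaves an input determines $i$ by its tail. Any other edge is the last on its path, and determines $i$ by its head. The sets $\mathcal E_i$ are therefore disjoint, and the size is at least $Nmn=N\lfloor C^2/4\rfloor$.

(b) Apply $j$ levels of Strassen's identity [2] to the $C\times C$ matrix product, with blocks of side $b=\lceil C/2^j\rceil$. Strassen's input and output coefficient matrices each have 12 nonzero entries. The three hidden layers are as follows:

- The first forms the input combinations, using $12^jb^2$ weights.
- The second performs the block products, using $7^jb^3$ weights.
- The third forms the output combinations and applies the bias and ReLU, using $12^jb^2$ weights.

The output layer adds $C^2$ weights. For $j=\lfloor\log_{24/7}C\rfloor$, the total is

$$O\big(3^jC^2+(7/8)^jC^3\big)=O\big(C^{2+\log_{24/7}3}\big)=O(C^{2.892}).\qquad∎$$

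## 9. Conclusion

We determined, in terms of the rectangular matrix multiplication exponent, how far the stride elimination of Kong and Lucey can be compressed. The cost is attained by a random network of constant width, and no choice of depth or wiring lowers its exponent. For the basic two-layer ReLU network, their construction remains optimal up to a constant until two layers are added.

## References

[1] C. Kong and S. Lucey. Take it in your stride: Do we need striding in CNNs? arXiv:1712.02502, 2017.

[2] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[3] N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. arXiv:1603.00162, 2016.

[4] O. Sharir and A. Shashua. On the expressive power of overlapping architectures of deep learning. arXiv:1703.02065, 2017.

[5] J. Cong and B. Xiao. Minimizing computation in convolutional neural networks. *ICANN*, 2014.

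[6] A. Lavin and S. Gray. Fast algorithms for convolutional neural networks. *CVPR*, 2016.

[7] M. Tschannen, A. Khanna and A. Anandkumar. StrassenNets: Deep learning with a multiplication budget. *ICML*, 2018.

[8] O. Parekh, C. Phillips, C. James and J. Aimone. Constant-depth and subcubic-size threshold circuits for matrix multiplication. *SPAA*, 2018.

[9] F. Yates. *The Design and Analysis of Factorial Experiments*. 1937.

[10] P. Bürgisser, M. Karpinski and T. Lickteig. Some computational problems in linear algebra as hard as matrix multiplication. *Comput. Complexity* 1:131–155, 1991.

[11] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[12] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[13] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

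[15] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[16] A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[17] B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

[18] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[19] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

[20] H. Whitney. Tangents to an analytic variety. *Ann. of Math.* 81:496–549, 1965.
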